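# Attainable Decay Rates in Full-State Prescribed Performance Consensus of Reciprocally Coupled Double Integrators with Jointly Connected Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the position and velocity performance bounds of double-integrator agents can shrink when the links of a known network switch arbitrarily, subject only to joint connectivity and a dwell time. The protocols are distributed and reciprocal: each active link applies equal and opposite forces to its two ends. Memory and message length are unrestricted. On a tree, every exponential rate is enforceable. On any other network, the best rate per connectivity window lies between $cb^{-2}$ and $Cb^{-1}\ln^3 b$, where $b$ is the size of the largest 2-connected block. On networks of bounded degree, a rate of order $b^{-15/8}$ is always enforceable, which improves on the quadratic guarantee known for averaging. The protocol that achieves it comes from a finite but very large linear program. Linear scaling is impossible in general, since some networks with $N$ agents and degree at most three admit no rate above $CN^{-3/2}$. Nothing is assumed about the errors at switching instants, but the initial width of the bounds may depend on the network.

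## I. Introduction

Prescribed performance control (PPC) confines an error to a decaying envelope chosen in advance [2]. It has been applied to the consensus of single-integrator [3] and double-integrator [4] multi-agent systems (MASs). Hou and Cheng [1] imposed separate envelopes on relative positions and relative velocities under jointly connected topologies, and stressed that their protocol allows cycles. However, they assume that the errors of newly active links lie inside the envelopes at every switching instant [1, Assumption 2]. This is a hypothesis on the closed-loop trajectory, so it leaves open which decay rates can be guaranteed from the initial data.

The protocol of [1], like most protocols for undirected networks, is reciprocal: it only exchanges momentum across active links. Its speed is therefore tied to that of sum-preserving averaging, for which the following is known.

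- Averaging contracts in $O(N^2)$ connectivity windows under arbitrary jointly connected switching [5].
- Quadratic time is necessary for smooth memoryless rules [6]. It is also necessary for matching-based load balancing when any two agents may become neighbors [7], [8].
- Faster schemes exist for fixed graphs [9], graphs with a permanent connected skeleton [10], and slowly varying graphs [11].

For general linear agents, [12] and [13] express the tolerable instability through products of projections along the switching signal. None of these results describes the best rate on a given network whose links fail and recover arbitrarily.

This paper addresses that question. Let $g^*$ be the supremum of the rates that distributed reciprocal protocols can enforce, and let $\nu$ bound the length of a connectivity window. There are three results.

1. Trees have $g^*=\infty$. Every other network satisfies $cb^{-2}\le\nu g^*\le Cb^{-1}\ln^3b$, where $b$ is the size of its largest block. Hence a family of networks admits a size-independent rate if and only if its blocks have bounded size.
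2. If every block has $O(b)$ links, as in bounded-degree and planar networks, then $\nu g^*$ is at least of order $b^{-15/8}$. To our knowledge, this is the first subquadratic guarantee for distributed reciprocal coupling that holds on all such networks under all jointly connected signals.
3. There are networks of maximum degree three with $\nu g^*\le CN^{-3/2}$.

The worst-case time constant of bounded-degree networks is thus polynomially larger than $N$ and polynomially smaller than $N^2$. Its exact exponent is not determined here.

## II. Background and Problem Formulation

### A. Notations and Graph Theory

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The network $\mathcal H=(\mathcal V,\mathcal E)$ is a connected undirected simple graph on $N$ agents, with incidence matrix $B$. The active topology $\mathcal G_{\sigma(t)}$ is a spanning subgraph of $\mathcal H$. A set of agents is *connected* if it induces a connected subgraph of $\mathcal H$.

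A *block* is a maximal 2-connected subgraph or a bridge. The blocks partition $\mathcal E$. Every connected spanning subgraph of $\mathcal H$ restricts to a connected spanning subgraph of each block. A block with $b$ agents and $m$ links has *cycle rank* $\mu=m-b+1$.

Two classical facts are used.

**(F1)** [14] The vertices of a 2-connected graph can be numbered $1,\dots,b$ so that $1$ and $b$ are adjacent, and every other vertex has both a lower and a higher neighbor.

**(F2)** [15] On a connected graph, every zero-sum vector $w$ satisfies
$$\min\{\|r\|_\infty:Br=w\}=\max_S\frac{|\sum_{i\in S}w_i|}{|\partial S|},$$
where $S$ ranges over nonempty proper vertex sets and $\partial S$ is the set of links leaving $S$.

### B. Prescribed Performance Control

Let $y=B^{\mathsf T}x$ and $z=B^{\mathsf T}v$ be the relative positions and velocities. Full-state prescribed performance means that
$$|y_l(t)|<\rho(t),\qquad |z_l(t)|<\rho(t)\tag{1}$$
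whenever link $l$ is active, including the instant at which it becomes active. We take $\rho(t)=\rho^0e^{-gt}$. Envelopes with a positive limit are treated in Remark 2.

### C. Problem Formulation

Consider the MAS
$$\dot x=v,\qquad \dot v=u=Bf(t),\tag{2}$$
where the link force $f_l(t)$ vanishes while $l$ is inactive.

**Assumption 1.** Time is divided into consecutive half-open *windows* of length at most $\nu$. Each window consists of subintervals of length at least $\tau$ on which $\mathcal G_{\sigma(t)}$ is constant. The union of the graphs in each window is connected. Here $\nu\ge2\tau>0$.

A *journey* is a walk whose links are active at nondecreasing times. Waiting is allowed, and so is crossing several links at the same instant. The *view* $\mathcal I_i(t)$ of agent $i$ records the initial state of $j$ and the neighbors of $j$ at time $t'$, for every $(j,t')$ such that a journey leads from $j$ to $i$ within $[t',t]$. The two ends of an active link have the same view.

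**Definition 1.** A *distributed reciprocal protocol* determines the locally integrable force on each active link from the current time and the view of its ends. It may depend on $\mathcal H$, $\nu$ and $\tau$.

*Objective:* Estimate the supremum $g^*(\mathcal H)$ of the enforceable rates. A rate $g$ is *enforceable* if some such protocol and some $\rho^0$ guarantee (1) for every signal satisfying Assumption 1 and every initial state with $\|y(0)\|_\infty,\|z(0)\|_\infty\le1$.

**Remark 1.** A view determines everything that an agent can have measured or been told. Definition 1 therefore covers the protocol of [1], as long as its solution exists, and any other edge-wise law with memory and communication. Reciprocity is a real restriction. Without it, the agents could agree on a leader and reach it in finite time.

## III. Main Results

### A. Protocol Design

The protocol is built from a discrete problem on a single block $\mathcal K$ with $b\ge3$ agents, $m$ links and cycle rank $\mu$. In this problem, $B$ denotes the incidence matrix of $\mathcal K$.

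Time consists of *slots*. A *round* has $\kappa=\lceil3\nu/\tau\rceil$ slots, and a *period* has $b$ rounds. A *schedule* assigns a subgraph of $\mathcal K$ to each slot so that the union over every round is connected. Journeys and views are defined as above, except that views record only neighbor sets. In each round, information not yet known to everyone reaches a new agent, as in [16]. Hence
$$\text{every view in period }j+2\text{ determines the schedule of periods }1,\dots,j.\tag{3}$$

A *load* is a zero-sum vector $w\in\mathbb R^b$. A *rule* assigns to each active link, in each slot, a real transfer that depends only on the view of its ends. It changes $w$ into $w+Bf$, where $f$ collects the total transfers.

**Definition 2.** Let $0<\theta<1$. The block is *$(n,\theta)$-balanceable* if there is a norm with the following property. For every load $w$, some rule with transfers of size $O(\|w\|)$ ensures $\|w+Bf\|\le\theta\|w\|$ for every schedule of $n$ periods.

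Return now to (2). Let $w^1$ and $w^2$ be the vectors $v$ and $x-tv$ with their constant means removed. Then
$$\dot w^1=Bf,\qquad \dot w^2=-tBf.\tag{4}$$
Write $w^k(0)=Br^k$, with $r^k$ supported on a fixed spanning tree. Restrict $r^1+\int f$ and $r^2-\int tf$ to the links of a block and apply $B$. This gives two loads for each block. Summed over the blocks, they equal $w^1(t)$ and $w^2(t)$.

A force that is affine in time on $[t',t'+\tau)$ can give arbitrary values to $\int f$ and $\int tf$. Its size is $O(1+t')$ times those values. If $t'$ is $0$ or a switching instant, no link fails during this interval. Both loads can therefore be transferred independently at such instants.

Call a component of $\mathcal G_{\sigma(t)}\cap\mathcal K$ a *cluster*. A cluster is *born* at a switching instant if its vertex set was not a cluster just before. Each block runs the following protocol.

**(P1)** At the first time when the whole block is one cluster and its agents know all initial states, they cancel both loads of the block and stop.

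**(P2)** Until (P1) applies, a block with $b\ge3$ divides the time after $N\nu$ into slots of length $\tau$. The graph of a slot consists of the active links of the clusters born in that slot. The block repeatedly applies the rule of Definition 2 to each load for $n$ periods and then idles for one period. The transfers of a slot are executed during the $\tau$ time units after the birth.

**Lemma 1.** Suppose that every block with $b\ge3$ is $(n,\theta)$-balanceable, where $n$ and $\theta$ may depend on the block. Then
$$g^*(\mathcal H)\ge\min_{\text{blocks with }b\ge3}\frac{\ln(1/\theta)}{4\nu b(n+1)},\tag{5}$$
with $\min\emptyset=\infty$. At every smaller rate, (1) holds on inactive links as well, and the input is bounded.

*Proof.* All initial states are known to all agents by time $N\nu$. The time in (P1) is $0$ or a switching instant, and at that time the agents of the block know all its past transfers. So (P1) can be executed. In particular, every bridge stops by time $(N+2)\nu$.

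Consider a block that has not stopped. Each slot contains at most one switching instant, and the actual views determine the views of the discrete problem.

A round lasts between $3\nu$ and $4\nu$, so it contains two consecutive windows. A cluster that occurs in the second window is a proper subset of the block. It cannot have been a cluster throughout the first window, so it was born during the round. Hence the slot graphs of the round have a connected union, and (P2) produces a schedule.

By (3), all agents of the block know its loads after each idle period. The loads shrink by the factor $\theta$ in every $n+1$ periods, which last at most $4\nu b(n+1)$. The forces and the intermediate values of $w^1$ and $w^2+tw^1$ obey the same exponential estimate, up to a polynomial factor in $t$. This factor is absorbed at every smaller rate. ∎

**Lemma 2.** Every block with $b\ge3$ is $(b,e^{-1/4})$-balanceable and $(1,\mu/(\mu+1))$-balanceable.

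*Proof.* For the first claim, average the load over every component in every slot. We use the first-crossing argument of [5].

Order the agents so that $w_1\ge\dots\ge w_b$ at the start of a round. Assign each $k<b$ to an earliest component that meets both $\{1,\dots,k\}$ and its complement. Until that slot, the loads on the first set are at least $w_k$ and the others are at most $w_{k+1}$. The range of the loads in a component is thus at least the sum of the gaps $w_k-w_{k+1}$ assigned to it.

Averaging lowers $\|w\|_2^2$ by at least half the squared range. So the round lowers it by at least
$$\frac12\sum_k(w_k-w_{k+1})^2\ge\frac{(w_1-w_b)^2}{2b}\ge\frac{\|w\|_2^2}{2b^2}.$$
The claim follows after $b^2$ rounds.

For the second claim, use the norm in (F2) and a minimizer $r$. Link $l$ transfers $-r_l$ at its first activation. At most $\min\{\mu,|\partial S|-1\}$ links of a cut $\partial S$ are never active. They form a fraction at most $\mu/(\mu+1)$ of the cut, and (F2) gives the claim. ∎

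### B. A Subquadratic Rule for Sparse Blocks

When $\mu$ is comparable to $b$, both rules of Lemma 2 give the rate $b^{-2}$. A better rule is obtained by duality. If no good rule existed, there would be a random potential whose difference across each active link has conditional mean zero. The next lemma shows that such a potential must fluctuate substantially in every period.

Multipliers of this kind are standard in stochastic programming [17], and the use of posterior means is related to [18]. Write $\nabla_lP=(B^{\mathsf T}P)_l$.

**Lemma 3.** Fix one period of a random schedule, and let $\chi_l$ indicate that link $l$ is active at some slot of this period. Let $P\in\mathbb R^b$ be a bounded random vector with mean $p$, where $\max_ip_i-\min_ip_i\ge1/2$. Suppose that
$$\mathbb E[P^{\mathsf T}Bf]=0\tag{6}$$
for every rule that acts only in this period. If $\alpha,\beta\ge1$ satisfy
$$\sum_i\operatorname{Var}P_i\le\alpha,\qquad\sum_l\mathbb E\big[\chi_l|\nabla_lP|\big]\le\beta,$$
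then $\alpha\beta\ge cb^{1/4}$.

*Proof.* The proof has four phases. We select many observers with well-separated potentials and discard a few exceptional rounds. We then show that a typical observer repeatedly detects a difference of potential through round trips. Finally, we charge these detections to $\beta$.

Let $\Lambda$ be a large absolute constant, and put
$$\delta=\frac{\Lambda\alpha}{\sqrt b},\qquad\Delta=b^{1/4}\delta.$$
Until the last line of the proof, $c$ and $C$ do not depend on $\Lambda$. If $\delta\ge\Lambda^{-2}$, then $\alpha\ge\Lambda^{-3}\sqrt b$ and we are done. So assume $\delta<\Lambda^{-2}$. Then $\Delta\ge2\delta$ and $b\delta\ge1$.

For the slots $s$ of the period, define
$$P_i^a(s)=\mathbb E[P_i\mid\mathcal I_a(s)],\qquad D_i^a=\max_s|P_i^a(s)-p_i|.$$
Call $P_i^i(s)$ the *belief* of agent $i$, and write $D_i=D_i^i$. By (6), the two ends of an active link have equal beliefs.

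Let $J_{i,r}$ be the smallest interval containing the beliefs of $i$ during round $r$. Each $P_i^a$ is a martingale. Doob's inequality and the orthogonality of increments give
$$\mathbb E(D_i^a)^2\le4\operatorname{Var}P_i,\qquad\mathbb E\sum_{i,r}|J_{i,r}|^2\le16\alpha.\tag{7}$$

*Phase I: choice of observers.* Call $i$ *steady* if $\operatorname{Var}P_i\le\delta^2/2560$. For a steady agent, $\Pr(D_i>\delta/8)\le1/10$.

Let $X$ be the random set of agents that are not steady or have $D_i>\delta/8$. Then $\mathbb E|X|\le C\alpha/\delta^2$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_r\sum_{i\in X}|J_{i,r}|\le\frac{C\sqrt b\,\alpha}{\delta}=\frac{Cb}{\Lambda}.\tag{8}$$

By joint connectivity, $\bigcup_iJ_{i,r}$ is an interval. It contains all beliefs at the first slot of round $r$, so its expected length is at least $1/2$. For large $\Lambda$, (8) shows that in some round and some outcome the intervals of the agents outside $X$ cover measure at least $1/4$. Each of these intervals lies within $\delta/8$ of the mean $p_i$ of a steady agent.

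Take a maximal set of steady agents whose means are pairwise more than $2\delta$ apart, and call them *observers*. The intervals of radius $17\delta/8$ around their means cover measure at least $1/4$. So their number $k$ satisfies
$$k\ge\frac1{17\delta}.\tag{9}$$

For an observer $a$, let $Z_a=[p_a-\delta,p_a+\delta]$. These *zones* are disjoint. Let $\mathcal K_a$ be the subgraph induced by $\{i:|p_i-p_a|\le\Delta\}$. Each link belongs to at most $1+\Delta/\delta\le2b^{1/4}$ of these subgraphs.

*Phase II: exceptional rounds.* Define the random sets
$$\mathcal V_a=\{i:[p_i-D_i,p_i+D_i]\cap Z_a\ne\emptyset\},$$
$$X_a=\{i\in\mathcal V_a:\max(D_i,D_i^a)>\delta/8\}.$$
Agent $i$ belongs to at most $2+D_i/\delta$ of the sets $\mathcal V_a$. This number is at most two if $D_i\le\delta/8$, and at most $CD_i^2/\delta^2$ otherwise. In the first case, the possible observers are the at most two with $|p_i-p_a|\le9\delta/8$. Hence (7) gives
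$$\sum_a\mathbb E|\mathcal V_a|\le2b+\frac{2\sqrt{b\alpha}}\delta\le3b,\qquad\sum_a\mathbb E|X_a|\le\frac{C\alpha}{\delta^2}.\tag{10}$$

Round $r$ is *spoiled* for $a$ if either of the following holds:

(a) $\sum_{i\in X_a}|J_{i,r}\cap Z_a|\ge\delta/2$;

(b) $J_{i,r}$ meets $Z_a$ for some agent $i$ outside $\mathcal K_a$.

Since the zones are disjoint, $\sum_a|J_{i,r}\cap Z_a|^2\le|J_{i,r}|^2$. By (7), (10) and the Cauchy–Schwarz inequality, the expected number of pairs $(a,r)$ of type (a) is at most
$$\frac2\delta\Big(\frac{Cb\alpha}{\delta^2}\Big)^{1/2}(16\alpha)^{1/2}\le\frac{Cb}{\Lambda\delta}.$$

An agent responsible for (b) has $D_i>\Delta/2$, so it lies in $X$. The expected number of agents with $D_i>\Delta/2$ is at most $16\alpha/\Delta^2=16/(\Lambda\delta)$. In round $r$, each of them meets at most $2+|J_{i,r}|/\delta$ zones. By (8), the expected number of pairs of type (b) is also at most $Cb/(\Lambda\delta)$.

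Call $a$ *good* if $D_a\le\delta/8$, $|\mathcal V_a|\le510b\delta$, and at most $b/4$ rounds are spoiled for $a$. For large $\Lambda$, Markov's inequality and (9) show that each condition fails for at most $k/10$ observers in expectation. The expected number of good observers is therefore at least $7k/10$.

*Phase III: detection.* Divide the period into *stages* of $h=\lceil2041b\delta\rceil$ rounds, discarding any remainder. Note that $h\le b/4$.

Fix an observer $a$ and a stage. Consider the journeys in $\mathcal K_a$ that start and end at $a$ within the stage. Their links are said to be *probed*. Let $K(s)$ be the set of agents that such a journey can occupy at slot $s$, and let $Q=\bigcup_sK(s)$. Three facts follow from the definition:

- For each agent $i$, the slots with $i\in K(s)$ form an interval.
- The probed links connect $Q$.
- At the last slot $s_1$ of the stage, $a$ knows $Q$ and the probed links.

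Define the *gain* of the stage by
$$\gamma=\max_{i\in Q}|P_i^a(s_1)-P_a^a(s_1)|.$$
We claim that $\gamma\ge\delta/8$ if $a$ is good and the stage has at most $h/2$ spoiled rounds.

Members of $\mathcal V_a$ enter or leave $K(s)$ in at most $2|\mathcal V_a|<h/2$ rounds. So there is an unspoiled round $r$ during which $K(s)\cap\mathcal V_a$ is constant. For $\eta\in[\delta/2,\delta]$ and the slots $s$ of this round, put
$$S(s)=\{i\in K(s):|P_i^i(s)-p_a|\le\eta\}.$$
This set contains $a$ and lies in $\mathcal V_a$, which is not the whole block.

No link active at slot $s$ leaves $S(s)$. Indeed, both ends of a link touching $S(s)$ have the same belief, which lies in $Z_a$. Since (b) fails, the link lies in $\mathcal K_a$, and so both ends lie in $K(s)$.

By joint connectivity, $S(s)$ must therefore change during the round. Since $K(s)\cap\mathcal V_a$ is constant, the interval $J_{i,r}$ of some $i\in Q\cap\mathcal V_a$ contains $p_a+\eta$ or $p_a-\eta$. This holds for every $\eta\in[\delta/2,\delta]$. Since (a) fails, for some $\eta$ this agent lies outside $X_a$. Then $|p_i-p_a|\ge3\delta/8$, and
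$$\gamma\ge\frac{3\delta}8-D_i^a-D_a\ge\frac\delta8.$$
This proves the claim.

There are at least $3b/(4h)$ stages. For a good observer, at most $b/(2h)$ of them have more than $h/2$ spoiled rounds. Its total gain is thus at least $b\delta/(32h)\ge c$. The expected total gain of all observers is at least $ck$.

*Phase IV: charging the gain.* At the end of stage $j$, observer $a$ chooses a unit flow $F^j$ along a simple path of probed links between $a$ and a maximizer in the definition of $\gamma$. The flow is oriented so that the conditional mean of $P^{\mathsf T}BF^j$, given the view of $a$, equals the gain.

Let link $l$ transfer $F_l^j$ at its first activation after stage $j$, within the period, at which its view contains the view of $a$ at the end of that stage. This is a rule, so (6) applies to it.

If $l$ is probed in a later stage, this transfer takes place, because the probing journey carries the view of $a$ to $l$. Hence on each link at most one nonzero term $F_l^j$, the last one, is never transferred. By (6), the expected total gain of $a$ is at most
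$$\sum_{l\in\mathcal K_a}\mathbb E\big[\chi_l|\nabla_lP|\big].$$
Summing over the observers gives $ck\le2b^{1/4}\beta$. By (9), $k\ge\sqrt b/(17\Lambda\alpha)$, and the lemma follows. ∎

**Lemma 4.** A block is $(n,1/2)$-balanceable for every even $n$ with $Cm^{1/2}b^{3/8}\le n\le b$.

*Proof.* Use the norm $\|\cdot\|_1$. Every load $w$ is a nonnegative combination of vectors $e_i-e_j$ with total weight $\|w\|_1/2$. Rules form a linear space. It therefore suffices to reduce each $w=e_{i_0}-e_{j_0}$ to norm at most $1$.

There are finitely many schedules $\omega$ of $n$ periods. Suppose that
$$\min_{\text{rules}}\max_\omega\|w+Bf(\omega)\|_1>1.$$
The left side is a distance to a linear subspace. By duality, there are vectors $\lambda_\omega$ such that $\sum_\omega\|\lambda_\omega\|_\infty=1$, $\sum_\omega\lambda_\omega^{\mathsf T}w>1$, and $\sum_\omega\lambda_\omega^{\mathsf T}Bf(\omega)=0$ for every rule.

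Give $\omega$ the probability $\|\lambda_\omega\|_\infty$ and set $P=\lambda_\omega/\|\lambda_\omega\|_\infty$. Then $P\in[-1,1]^b$, equation (6) holds for all rules, and $\mathbb E[P_{i_0}-P_{j_0}]>1$.

Let $\mathcal F_j$ be generated by the first $j$ periods, and put $p^j=\mathbb E[P\mid\mathcal F_j]$. For even $j\le n-2$, define
$$U_j=\mathbb E\Big[\frac{\|p^{j+2}-p^j\|_2^2}b+\frac{\|B^{\mathsf T}p^{j+2}\|_1-\|B^{\mathsf T}p^j\|_1}{2m}\,\Big|\,\mathcal F_j\Big].$$
Both terms have nonnegative conditional means, and $\sum_j\mathbb EU_j\le2$ by telescoping. Choose $j$ with $\mathbb EU_j\le4/n$.

The variable $p^j_{i_0}-p^j_{j_0}$ is at most $2$ and has mean above $1$. So it is at least $1/2$ with probability at least $1/3$. Hence some atom of $\mathcal F_j$ has both $p^j_{i_0}-p^j_{j_0}\ge1/2$ and $U_j\le12/n$.

Condition on this atom and replace $P$ by $p^{j+2}$. By (3), equation (6) still holds for rules that act only in period $j+2$. The rule that transfers $1$ at the first activation of $l$ in this period gives $\mathbb E[\chi_l\nabla_lP]=0$. Therefore $|\mathbb E\nabla_lP|\le\mathbb E[(1-\chi_l)|\nabla_lP|]$, that is,
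$$\mathbb E\big[\chi_l|\nabla_lP|\big]\le\mathbb E|\nabla_lP|-|\mathbb E\nabla_lP|.$$

Lemma 3 now applies with $\alpha=12b/n$ and $\beta=24m/n$. It gives $288\,bm/n^2\ge cb^{1/4}$, which is false when the constant in the statement is large enough. ∎

### C. Obstructions Created by Cycles

For a set $S$ of agents, let $q(S)=\sum_{i\in S}(v_i-\bar v)$ be its *momentum*, where $\bar v$ is the constant mean velocity. At the end $T$ of any window, the signal may continue with all links active. So if $g$ is enforceable, then
$$|q(S)|\le N^2\rho^0e^{-gT}\tag{11}$$
for every $S$ and every such $T$.

All signals in this subsection use windows of length $\nu$, divided into two halves. In each half we specify a partition of $\mathcal V$ into connected sets and activate all links inside its parts. The momentum of each part is then conserved. Since a protocol is deterministic, the signal may be chosen according to its response.

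**Definition 3.** A *$(d,\ell)$-bundle* consists of disjoint nonempty connected sets $A,A',S_1,\dots,S_d$ and chains
$$\emptyset=S_i^0\subsetneq S_i^1\subsetneq\dots\subsetneq S_i^\ell=S_i.$$
Each $S_i^j$ with $j\ge1$ must be connected and adjacent to $A'$. Each $A\cup(S_i\setminus S_i^j)$ with $j\ge0$ must be connected. The sets $S_i$ are called *arms*.

Arms may be discarded and chains may be shortened. A bundle can also be extended to cover $\mathcal V$: attach every remaining agent to it by a spanning forest, and give that agent the same memberships as its root.

**Lemma 5.** For all sufficiently large $b$, a block with $b$ agents contains a $(d,\ell)$-bundle with $d\ge2$ and $d\ell\ge cb/\ln^2b$.

*Proof.* Number the agents as in (F1). Write $i\preceq j$ if an increasing path leads from $i$ to $j$. Let $\downarrow\!i$ and $\uparrow\!i$ be the sets of elements below and above $i$, including $i$. Nonempty downward closed sets are connected, and so are nonempty upward closed sets.

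Put $L=\lfloor c_0b/\ln^2b\rfloor$, with $c_0$ chosen below. Let $Y$ be the set of agents with $|\!\downarrow\!i|>L$ and $|\!\uparrow\!i|>L$.

*Case 1: $Y$ contains a chain $i\prec k\prec j$.* Take
$$A=\{1,b\},\qquad S_1={\downarrow\!i}\setminus\{1\},\qquad S_2={\uparrow\!j}\setminus\{b\}.$$
Let $A'$ be the interior of an increasing path from $i$ to $j$ through $k$. Grow $S_1$ in decreasing order of the numbering. The grown part is connected through increasing paths to $i$, and the remainder is connected to $A$ through lower neighbors. Grow $S_2$ symmetrically. This gives a $(2,L)$-bundle.

*Case 2: $Y$ contains no such chain.* Then $Y$ is a union of two antichains. Reversing the numbering if necessary, we obtain a set $Z$ of at least $b/4-2$ agents, excluding $1$ and $b$, with one of two properties: $Z$ is an antichain, or $|\!\downarrow\!i|\le L$ for all $i\in Z$.

For $R\subseteq Z$ and $w\in R$, define
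$$A=\{1\}\cup\{i:|{\uparrow\!i}\cap R|\ge2\},\qquad A'=\{i:{\uparrow\!i}\cap R=\emptyset\},$$
$$S_w=\{i\ne1:{\uparrow\!i}\cap R=\{w\}\}.$$
For nonempty $R$, these sets partition the block. The set $A$ is downward closed, and $A'$ is upward closed and contains $b$.

A nonempty $S_w$ contains $w$ and every increasing path from one of its members to $w$. The lower neighbors of its members lie in $S_w\cup A$, and the higher neighbors of $w$ lie in $A'$. Grown in decreasing order, $S_w$ is thus an arm with a chain of length $|S_w|$.

If $Z$ is an antichain, take $R=Z$ to obtain a $(|Z|,1)$-bundle.

Otherwise, choose a power of two $s$ such that $s\le|{\uparrow\!i}\cap Z|<2s$ for at least $cb/\ln b$ agents $i\in Z$. Put each member of $Z$ into $R$ independently with probability $1/(2s)$. Each of those agents then has exactly one member of $R$ above it with probability at least $1/(2e)$. So some $R$ satisfies $\sum_w|S_w|\ge cb/\ln b$.

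Group the arms dyadically by length. One group gives a $(d,\ell)$-bundle with $d\ell\ge c_1b/\ln^2b$ and $\ell\le L$, where $c_1$ does not depend on $c_0$. Taking $c_0=c_1/2$ ensures $d\ge2$. ∎

**Lemma 6.** If $\mathcal H$ has a $(d,\ell)$-bundle, then
$$\nu g^*\le\frac{\ln(36\ell)}\ell\quad\text{if }d\ge2,\qquad\nu g^*\le\frac{64\ln6}{d\ell}\quad\text{if }d\ge64.$$

*Proof.* Extend the bundle to cover $\mathcal V$, keeping only two arms for the first bound. Put
$$q_0=q(A'),\qquad q_i=q(S_i),\qquad M=\max_J\Big|q_0+\sum_{i\in J}q_i\Big|,$$
where $J$ ranges over all sets of arms. Start from a state with $M>0$. We build the signal from consecutive episodes and bound the loss in $M$ during each. Within an episode, $M$ denotes the value at its start.

*Phase I: sweeps.* Split the arms into sets $J$ and $I$, and choose a nonempty $I'\subseteq I$. Let $\Pi_j$ be the partition whose parts are the nonempty sets among
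$$A\cup\bigcup_{i\in I}(S_i\setminus S_i^j),\qquad A'\cup\bigcup_{i\in J}S_i\cup\bigcup_{i\in I'}S_i^j,\qquad S_i^j\quad(i\in I\setminus I').$$
A *sweep* lasts $\ell$ windows and uses $\Pi_{j-1}$ and then $\Pi_j$ in its $j$th window. The agents of $S_i^j\setminus S_i^{j-1}$ make the union over this window connected.

The part containing $A$ only loses members, and its links do not depend on $I'$. So the views of its members do not depend on $I'$. Consequently, the velocity of an agent at the moment it leaves this part does not depend on $I'$ either.

Let $\xi_i$ be the sum of these centered velocities over $S_i$. Let $\zeta$ be the initial momentum of the part containing $A'$. The final momentum of that part is $\zeta+\sum_{i\in I'}\xi_i$, and
$$\sum_{i\in I}(\zeta+\xi_i)-\Big(\zeta+\sum_{i\in I}\xi_i\Big)=(|I|-1)\zeta.\tag{12}$$

*Phase II: two arms.* Suppose first that $|q_0|\ge M/(12\ell)$ at the end of a window. Perform a sweep with $J=\emptyset$. By (12), one of the three choices of $I'$ leaves momentum at least $M/(36\ell)$ in absolute value. End the episode there.

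If instead $|q_0|<M/(12\ell)$ at the start, we may assume that $|q_1|\ge M/3$. Repeat the following window at most $\ell$ times. In its first half, use the parts $S_1\cup A'$ and $S_2\cup A$.

- If $|q_0|\ge M/(12\ell)$ at the midpoint, use the parts $A'$ and $\mathcal V\setminus A'$ in the second half. This preserves $q_0$.
- Otherwise use the parts $S_1$ and $\mathcal V\setminus S_1$. Then $q_1$ changes by less than $M/(6\ell)$ over the window.

The union is connected in both cases. As soon as a window ends with $|q_0|\ge M/(12\ell)$, perform the sweep above. If this never happens, then $|q_1|\ge M/6$ after $\ell$ windows, so the new value of $M$ is at least $M/12$.

Every episode therefore lasts at least $\ell$ windows and loses at most a factor $36\ell$. Together with (11), this proves the first bound.

*Phase III: many arms.* Split a maximizing set in the definition of $M$ into two halves. One of these halves, or the empty set, is a set $J$ with $|J|\le\lceil d/2\rceil$ and $|\zeta|\ge M/3$.

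Perform up to $\lceil d/64\rceil\le d/32$ sweeps. If the choice $I'=I$ would leave momentum at least $M$ in absolute value, make that choice and end the episode without loss. Otherwise, (12) gives an $i\in I$ with
$$|\zeta+\xi_i|\ge\frac{(|I|-1)|\zeta|-M}{|I|}.$$
Choose $I'=\{i\}$, and afterwards move $i$ to $J$. This lowers $\min\{|\zeta|,M\}$ by at most $2M/|I|$. Since $|I|\ge0.46d$ throughout, the total decrease is below $M/6$.

An episode therefore either loses nothing, or lasts at least $d\ell/64$ windows and loses at most a factor $6$. Together with (11), this proves the second bound. ∎

### D. The Attainable Rates

**Theorem 1.** Under Assumption 1, consider the MAS (2) with distributed reciprocal protocols. If $\mathcal H$ is a tree, then $g^*(\mathcal H)=\infty$. Otherwise, let $b$, $m$ and $\mu$ be the largest number of agents, number of links and cycle rank among its blocks. Then
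$$\frac c{b\,\min\{b,\ \mu,\ m^{1/2}b^{3/8}\}}\ \le\ \nu g^*(\mathcal H)\ \le\ \min\Big\{\ln2,\ \frac{C\ln^3b}b\Big\}.\tag{13}$$
In particular, if $m\le Db$, then $\nu g^*(\mathcal H)\ge cD^{-1/2}b^{-15/8}$.

*Proof.* The claim for trees follows from Lemma 1. For the left inequality, apply Lemmas 2 and 4 to each block and use (5). If the range of $n$ in Lemma 4 contains no even integer, then $b\le Cm^{1/2}b^{3/8}$ for that block, and the first rule of Lemma 2 suffices.

A network with a cycle can be partitioned into three connected, mutually adjacent sets. Their momenta sum to zero. Isolate the set with the largest absolute momentum for half a window, joining the other two. At the midpoint, one of those two has at least half that absolute momentum. Isolate it for the second half, again joining the other two. The union is connected, and the largest absolute momentum has lost at most a factor $2$. By (11), $\nu g^*\le\ln2$.

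This also proves the last bound in (13) for bounded $b$. For large $b$, Lemmas 5 and 6 give
$$\nu g^*\le\frac{C\ln(2\ell)}{d\ell}\le\frac{C\ln^3b}b.\qquad∎$$

**Theorem 2.** For every $k\ge3$, there is a network with maximum degree three, $N=k(4k-1)$ agents and $|\mathcal E|=N-1+(k-1)^2$ links such that
$$\nu g^*\le-\frac1k\ln\cos\frac\pi k\le CN^{-3/2}.$$

*Proof.* The signal is a randomized version of the re-sorted line of [7], [8], in which the reordering is hidden behind long paths.

Take $k$ disjoint paths. Each consists of $k-1$ *left ports*, then $2k+1$ middle agents, then $k-1$ *right ports*. Join every two paths by one link between left ports and one link between right ports, using every port once.

Within each path, activate the odd links in the first half of every window and the even links in the second half. Information then cannot cross the middle of a path during an *epoch* of $k$ windows.

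In epoch $n\ge0$, the paths occupy positions $1,\dots,k$ in some order. Let $\mathcal M_n$ pair the positions $(a,a+1)$ with $a\equiv n\pmod2$ and $1\le a<k$. Realize these pairs by left links when $n$ is even and by right links when $n$ is odd. Obtain the next order by swapping each pair independently with probability $1/2$.

In epoch $n\ge1$, activate $\mathcal M_{n-1}\cup\mathcal M_n$. In epoch $0$, activate all links between paths. The pairs of $\mathcal M_{n-1}$ occupy the same two positions after the swaps, so Assumption 1 holds.

If path $i$ has position $a$ in epoch $n$, let $\pi_n(i)$ be the member of $\{a-1,a\}$ with the parity of $n$. Paths paired by $\mathcal M_n$ have the same value of $\pi_n$. Moreover, $\pi_n(i)$ is a simple random walk on $\{0,\dots,k\}$, reflected at both ends. Hence $\varphi_n(i)=\cos(\pi\,\pi_n(i)/k)$ satisfies
$$\mathbb E[\varphi_n(i)\mid\text{epochs }0,\dots,n-1]=\cos(\pi/k)\,\varphi_{n-1}(i).\tag{14}$$

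Let $q_i^n$ be the momentum of path $i$ at the end of epoch $n$, and put $\Phi_n=\sum_i\varphi_n(i)q_i^n$. Consider the forces between paths during epoch $n\ge1$.

- The forces on $\mathcal M_n$ contribute nothing to $\Phi_n$, since $\varphi_n$ is constant on its pairs.
- The forces on $\mathcal M_{n-1}$ do not depend on the latest swaps, which are visible only on the other side of the paths. By (14), their expected contribution is zero, since $\varphi_{n-1}$ is constant on the pairs of $\mathcal M_{n-1}$.

It follows that $\mathbb E\Phi_n=\cos(\pi/k)\,\mathbb E\Phi_{n-1}$.

Epoch $0$ serves only to define $\mathcal M_0$ and $\varphi_0$. Start the system at the beginning of epoch $1$, from velocities with $\Phi_0>0$. For every $n$, some signal then has $\Phi_n\ge\cos^n(\pi/k)\,\Phi_0$ at time $nk\nu$. The theorem follows from (11). ∎

**Remark 2.** The limits persist for the envelopes $(\rho^0-\rho^\infty)e^{-gt}+\rho^\infty$ used in [1]. The proofs above bound the velocity error from below at times with bounded gaps, and their constants do not depend on the protocol. Fix $\rho^0$ and a rate $g$ above one of the upper bounds. For all sufficiently small $\rho^\infty$, every distributed reciprocal protocol then violates the velocity envelope for some admissible signal and initial state. So on networks with cycles, the switching-instant hypothesis of [1] cannot be removed for arbitrary envelopes.

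**Remark 3.** Part of the limit is caused by the delay of information. If every link observed the whole switching history, no idle period would be needed, and the second rule of Lemma 2 could be restarted after every round. The enforceable rate would then be at least $c/(\mu\nu)$. This is independent of $N$ on a ring, and of order $1/(N\nu)$ on the networks of Theorem 2.

## IV. Examples

The following values come from the proved bounds and are not simulation results. Take $\tau=0.1$ s and $\nu=0.3$ s, as in the example of [1].

*Path and ring.* On a path, every rate is enforceable. One additional link closes it into a ring, which has $\mu=1$ and a $(2,\ell)$-bundle with $\ell=\lfloor N/2\rfloor-1$. For $N\ge4$, Lemmas 1, 2 and 6 give
$$\frac{\ln2}{8N\nu}\le g^*\le\frac{\ln(36\ell)}{\ell\nu}.$$
The velocity rate $0.8\ \mathrm s^{-1}$ used in [1] is thus not enforceable on a ring with $62$ or more agents. With $1000$ agents, $g^*<0.066\ \mathrm s^{-1}$.

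*Chain of triangles.* If every block is a triangle, then $0.096\ \mathrm s^{-1}<g^*<2.32\ \mathrm s^{-1}$, whatever the number of agents.

*Square grid.* The whole network is one block with fewer than $2N$ links. Hence $cN^{-15/8}\le\nu g^*\le CN^{-1}\ln^3N$.

## V. Conclusion

For distributed reciprocal protocols under jointly connected switching, the enforceable decay rate of full-state performance bounds is polynomially tied to the size of the largest block. It is unlimited exactly on trees. On bounded-degree networks, the worst-case time constant lies between the orders $N^{3/2}$ and $N^{15/8}$.

The protocols use knowledge of the network, a common clock and unrestricted messages, and the initial width of the envelopes has not been optimized. Closing the gap between the two exponents and finding an efficiently computable subquadratic rule remain open.
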